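\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Bs}{\mathbb{B}_{\mathbb{X}^*}}
\newcommand{\Sf}{\mathbf{S}_f}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\fs}{\hat\partial}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\title{On the Least Error in Pointwise Fr\'echet Conditions\\ for Error Bounds of Lipschitz Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Th\'era and Yao proved that, under an error bound on an Asplund space, Fr\'echet normals to the solution set are approximated up to $\epsilon$ by Fr\'echet subgradients and singular subgradients at $\epsilon$-close points. They asked whether $\epsilon$ can be $0$. We show that it cannot, and we determine the least error that remains when subgradients are taken at the point itself. For $L$-Lipschitz functions on a Banach space $\X$ that have an error bound with constant $\tau$ and are Fr\'echet subdifferentiable at that point, the least error is a modulus $\Delta_\X(L\tau)$ of slices of the dual ball. In a Hilbert space of dimension at least two, $\Delta_\X(K)=2\sqrt{K^2-1}/K^2$ for $1\le K\le\sqrt2$. For larger $K$ it equals $1$, a value at which the condition says nothing. No infinite-dimensional space does better. The modulus tends to $0$ as $K\downarrow1$ exactly when $\X$ is uniformly smooth, and it equals $1$ for every $K>1$ when $\X$ is not superreflexive. In separable spaces, the points of subdifferentiability at which $\epsilon=0$ fails lie on countably many Lipschitz surfaces of codimension two; they can be dense in the boundary of the solution set.
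\end{abstract}

\section{Introduction}

This paper measures how much exactness is lost in dual necessary conditions for error bounds once convexity is dropped. An error bound estimates the distance to the solution set $\Sf:=\{x:f(x)\le0\}$ by a constant $\tau$ times the residual $\max\{f,0\}$. The subject began with Hoffman's theorem on linear systems \cite{Hof}. One of its main uses is to supply Lagrange multipliers, by expressing normals to $\Sf$ through subgradients of $f$.

Dual conditions for error bounds are of two kinds. Subgradients at infeasible points mainly give sufficient conditions; see Ioffe \cite{Iof} and Fabian, Henrion, Kruger and Outrata \cite{FHKO}. Subgradients at feasible points give constraint qualifications. For convex inequalities, Lewis and Pang \cite{LP} showed that an error bound implies the basic constraint qualification. Zheng and Ng \cite{ZN} characterized error bounds by its strong form, which in Fr\'echet notation reads
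\begin{equation}\label{exact}
\hat N(\Sf,x)\cap\Bs\subseteq[0,\tau]\fs f(x)+\fs^\infty f(x).
\end{equation}
Wei and Yao \cite{WY} studied nonconvex versions of this qualification. Li, Meng and Yang \cite{LMY} estimated the error bound modulus of Lipschitz regular functions through the subdifferential at the reference point.

For a proper lower semicontinuous function on an Asplund space, Wei, Th\'era and Yao \cite[Theorem 3.2]{WTY} proved that a local error bound implies, for every $\epsilon>0$ and every $x\in\Sf$ near the reference point,
\begin{equation}\label{fuzzy}
\hat N(\Sf,x)\cap\Bs\subseteq\bigcup\bigl\{[0,(1+\epsilon)\tau]\fs f(u)+\fs^\infty f(v):u,v\in\B_f(x,\epsilon)\bigr\}+\epsilon\Bs .
\end{equation}
Here $\B_f(x,\epsilon):=\{u:\|u-x\|<\epsilon,\ |f(u)-f(x)|<\epsilon\}$. They asked whether $\epsilon$ can be taken as $0$. This means $u=v=x$, and gives \eqref{exact}. They obtained \eqref{exact} for a class of convex-composite functions, and a limiting version of it in finite dimensions. Their later paper \cite{WTY2} extends the fuzzy inclusion to multifunctions and uses it to characterize Asplund spaces, still with $\epsilon>0$.

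There is a cheap obstruction to \eqref{exact}: the function $\min\{t,2t\}$ on $\R$ has a global error bound and no Fr\'echet subgradient at $0$. The failure of exact Fr\'echet calculus under an error bound is also familiar from strong stationarity for complementarity constraints; see \cite{BG}. The substantial questions are therefore how large the error must be at a point where $f$ is subdifferentiable, and at how many such points it can occur. We know of no earlier answer to either.

Our main result, Theorem \ref{main}, answers the first question in every Banach space. For $L$-Lipschitz functions that are subdifferentiable at $x$, the least $\epsilon$ for which \eqref{fuzzy} holds with $u=v=x$ depends only on the norm and on $L\tau$. The lower bound persists for functions that are subdifferentiable everywhere. Corollary \ref{values} evaluates this least error and relates it to uniform smoothness and superreflexivity. Theorem \ref{size} answers the second question in separable spaces.

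The position of $u$ matters. Consider $L$-Lipschitz, everywhere Fr\'echet subdifferentiable functions on Euclidean $\R^d$, $d\ge2$, and put $\theta:=\arccos\frac1{L\tau}$, where $L\tau>1$. Theorems \ref{feas}, \ref{main} and \ref{bdry} give the following sharp values.
\begin{center}
\begin{tabular}{lc}
\hline
Subgradients taken at & Infimum of valid additive errors\\ \hline
points of $\Sf$ near $x$ & $0$\\
points of $\bd\Sf$ near $x$, for convex $\Sf$ & $\sin\theta$\\
$x$ itself & $\sin\min\{2\theta,\pi/2\}$\\ \hline
\end{tabular}
\end{center}
Behind the last two rows is an exact relation between $\hat N(\Sf,x)$ and $\fs f(x)$, which cannot be strengthened in reflexive spaces (Theorem \ref{complete}).

Section 2 collects notation and auxiliary results. Section 3 contains the theorems and their proofs, and Section 4 concludes.

\section{Preliminaries}

Let $\X\ne\{0\}$ be a real Banach space and let $\Bs$ be the closed unit ball of its dual. The letters $n,m,p,q$ denote functionals. We write $\B(x,r)$ for an open ball, $\dd(x,A)$ for the distance to a set $A$, and $\iota_A$ for its indicator function. Closures are norm closures unless stated otherwise. For a cone $N\subseteq\X^*$, let $\Sigma(N):=\{q\in N:\|q\|=1\}$. We put $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$. As in \cite{WY}, any set of nonnegative multiples of $\emptyset$ is read as $\{0\}$.

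At a point where $f$ is finite, the \emph{Fr\'echet subdifferential} is the closed convex set
\[
\fs f(x):=\Bigl\{q:\liminf_{y\to x}\frac{f(y)-f(x)-\ip{q}{y-x}}{\|y-x\|}\ge0\Bigr\}.
\]
We call $f$ \emph{subdifferentiable} at $x$ if this set is nonempty. The \emph{Fr\'echet normal cone} is $\hat N(A,x):=\fs\iota_A(x)$. The \emph{singular subdifferential} $\fs^\infty f(x)$ consists of those $q$ with $(q,0)\in\hat N(\operatorname{epi}f,(x,f(x)))$; it is $\{0\}$ if $f$ is Lipschitz near $x$. If $f$ is positively homogeneous, then $\fs f(0)=\{q:\ip q\cdot\le f\}$. By \cite[Corollary 1.96]{Mor},
\begin{equation}\label{dist}
\fs\dd(\cdot,A)(x)=\hat N(A,x)\cap\Bs\qquad(x\in A).
\end{equation}
If $N\ne\{0\}$ is a weak$^*$ closed convex cone, the bipolar theorem and the dual formula for distance give
\begin{equation}\label{cone}
\begin{gathered}
\hat N(N^\circ,0)=N,\qquad \dd(y,N^\circ)=\sigma_N(y)_+,\\
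\text{where}\quad\sigma_N(y):=\sup_{q\in\Sigma(N)}\ip qy,\qquad N^\circ:=\{y:\sigma_N(y)\le0\}.
\end{gathered}
\end{equation}

The first lemma is Fabian's fuzzy sum rule \cite{Fab}; see also \cite[Theorem 2.33]{Mor}.

\begin{lemma}\label{sum}
Let $\X$ be Asplund, let $g$ be proper and lower semicontinuous, and let $\ell$ be Lipschitz. If $g+\ell$ has a finite local minimum at $y_0$, then for every $\gamma>0$ there are $u,v\in\B(y_0,\gamma)$ with $0\in\fs g(u)+\fs\ell(v)+\gamma\Bs$.
\end{lemma}

The second lemma gathers classical theorems: (i) is due to John and Dvoretzky, (ii) to \v Smulian, and (iii) to Enflo and James. See \cite{FHHMZ,Enf,Jam1,Jam2}.

\begin{lemma}\label{geo}
\begin{itemize}
\item[(i)] Every two-dimensional normed space has a Euclidean norm $|\cdot|$ with $|\cdot|/D\le\|\cdot\|\le|\cdot|$, where $D=\sqrt2$. For every $D>1$, every infinite-dimensional Banach space has a two-dimensional subspace with such a norm.
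\item[(ii)] $\X$ is uniformly smooth if and only if $\X^*$ is uniformly convex.
\item[(iii)] A superreflexive space has an equivalent uniformly smooth norm. If $\X$ is not superreflexive, there are unit functionals $n,m$ with $\min\{\|n+m\|,\|n-m\|\}$ arbitrarily close to $2$.
\end{itemize}
\end{lemma}

The next lemma is a counterpart of \eqref{dist} for points inside the set.

\begin{lemma}\label{depth}
Let $A$ be closed, $x\in\bd A$ and $n\in\Sigma(\hat N(A,x))$. Then
\[
\dd(y,\X\setminus A)\le-\ip n{y-x}+o(\|y-x\|)\qquad(y\in A,\ y\to x).
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$ and a unit vector $e$ with $\ip ne>1-\eta$. For $y\in A$, put $r:=\|y-x\|$ and $d:=\dd(y,\X\setminus A)$. Then $d\le r$, the point $y+de$ belongs to $A$, and it is within $2r$ of $x$. For small $r$ this gives $\ip n{y+de-x}\le2\eta r$. Hence $d\le-\ip n{y-x}+3\eta r$.
\end{proof}

A \emph{Lipschitz surface of codimension two} is a set $\{w+\varphi(w):w\in W\}$, where $\X=W\oplus V$, $W$ is closed, $\dim V=2$ and $\varphi:W\to V$ is Lipschitz. The last lemma is a version for sets of Zaj\'\i\v cek's covering theorems for singular points of functions \cite{Zaj}. The method is his; we include the short proof.

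\begin{lemma}\label{cover}
Let $\X$ be separable and $A\subseteq\X$. The points of $A$ with two linearly independent Fr\'echet normals can be covered by countably many Lipschitz surfaces of codimension two.
\end{lemma}

\begin{proof}
Let $q_1,q_2$ be independent normals at $x$. They remain independent on some plane $V$ spanned by two vectors from a fixed countable dense set. After scaling, $\max_i|\ip{q_i}v|\ge4\|v\|$ on $V$. Choose an integer $k\ge\max_i\|q_i\|$ such that $\ip{q_i}{y-x}\le\|y-x\|$ whenever $y\in A$ and $\|y-x\|\le1/k$.

Classify the points $x$ by the following data: the plane $V$; the integer $k$; elements of a fixed countable dense subset of $V^*$ within $1/2$ of $q_1|_V$ and $q_2|_V$; and a set containing $x$ from a fixed countable cover of $\X$ by sets of diameter at most $1/k$. There are countably many classes.

Fix a class and a closed complement $W$ of $V$. Let $x,x'$ be in the class, with normals $q_i,q_i'$, and write $x'-x=v+w$ with $v\in V$, $w\in W$. Both $\ip{q_i}v$ and $-\ip{q_i'}v$ are at most $\|v\|+(k+1)\|w\|$. Also $|\ip{q_i-q_i'}v|\le\|v\|$. Hence $4\|v\|\le2\|v\|+(k+1)\|w\|$. The class is thus the graph of a Lipschitz map from a subset of $W$ into $V$, and this map extends to $W$ coordinatewise.
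\end{proof}

\section{Main Results}

In this section we first improve \eqref{fuzzy} by confining $u$ to the solution set. We then find the exact cost of confining it further, and the size of the set on which this cost is paid.

\medskip
\emph{Throughout, $f:\X\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, and $\tau,L>0$.}
\medskip

The \emph{error bound with constant $\tau$} is the estimate
\begin{equation}\label{EB}
\dd(y,\Sf)\le\tau f(y)_+ .
\end{equation}
It is \emph{global} if it holds for all $y\in\X$. If $f(x)<0$, every point of $\operatorname{epi}f$ near $(x,f(x))$ lies over $\Sf$. Then $\hat N(\Sf,x)\subseteq\fs^\infty f(x)$ and \eqref{exact} holds. So only points with $f(x)=0$ need attention.

At such points, feasible $u$ suffice in \eqref{fuzzy} and the singular term can be dropped. The proof is a smooth penalization, in the spirit of the representations of normals to sublevel sets in \cite{BZ}.

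\begin{theorem}\label{feas}
Let $\X$ be Asplund, let $f(x)=0$, and let \eqref{EB} hold near $x$. Then for every $\epsilon>0$,
\[
\hat N(\Sf,x)\cap\Bs\subseteq\bigcup\bigl\{[0,\tau]\fs f(u):u\in\Sf\cap\B_f(x,\epsilon)\bigr\}+\epsilon\Bs .
\]
\end{theorem}

\begin{proof}
Let $n\in\hat N(\Sf,x)\cap\Bs$ and put $\gamma:=\epsilon/6$. Choose $r\in(0,\epsilon)$ such that, on $\cl\B(x,r)$, \eqref{EB} holds, $f>-\epsilon$, and $\ip n{y-x}\le\gamma\|y-x\|$ for feasible $y$. Put
\[
\tau':=(1+3\gamma)\tau,\qquad\delta:=\gamma r/2,\qquad\varphi(t):=\delta(e^{\tau't/\delta}-1),\qquad g:=\varphi\circ f+\iota_{\Sf}.
\]
The function $h:=g-\ip n{\cdot-x}+\gamma\|\cdot-x\|$ is lower semicontinuous, vanishes at $x$, and is at least $-\delta$ on $\cl\B(x,r)$. By Ekeland's principle, there is $y_0$ with $\|y_0-x\|\le r/2$ that is a local minimizer of $h+\gamma\|\cdot-y_0\|$. Lemma \ref{sum} gives $u\in\Sf\cap\B(x,r)$ and $q\in\fs g(u)$ with $\|q-n\|\le3\gamma$. In particular $\|q\|\le1+3\gamma$.

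We claim that $q\in\fs(\varphi\circ f)(u)$. Only points $y\notin\Sf$ need checking. For such $y$ near $u$, choose $y'\in\Sf$ with $\|y-y'\|\le\dd(y,\Sf)+\|y-u\|^2$. Then $\|y'-u\|=O(\|y-u\|)$. Using $\varphi(t)\ge\tau't$ and $g(y')\le0$, we get
\begin{align*}
\varphi(f(y))&\ge(1+3\gamma)\dd(y,\Sf)\ge g(y')+\ip q{y-y'}-o(\|y-u\|)\\
&\ge g(u)+\ip q{y-u}-o(\|y-u\|).
\end{align*}
This proves the claim.

Since $\varphi^{-1}$ is smooth and increasing, $q/\varphi'(f(u))\in\fs f(u)$. Moreover $0<\varphi'(f(u))\le\tau'$, because $f(u)\le0$. Thus $q/(1+3\gamma)$ belongs to $[0,\tau]\fs f(u)$, and it is within $6\gamma=\epsilon$ of $n$.
\end{proof}

To work at the point $x$ itself, we also need to control how fast $f$ decreases inside $\Sf$:
\begin{equation}\label{IB}
f(y)\ge-L\,\dd(y,\X\setminus\Sf)\qquad(y\in\Sf).
\end{equation}
This holds near $x\in\bd\Sf$ if $f$ is $L$-Lipschitz near $x$, as one sees by comparing $y$ with almost nearest infeasible points. It forces $f(x)=0$. The positive results below use only \eqref{IB}, whereas the examples are Lipschitz.

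\begin{lemma}\label{split}
Let $f(x)=0$ and let \eqref{EB} hold near $x$. Put
\[
N:=\hat N(\Sf,x),\qquad Q:=\fs f(x),\qquad I:=\fs(f+\iota_{\Sf})(x),\qquad J:=\fs(f_+)(x).
\]
\begin{itemize}
\item[(a)] $Q=I\cap J$, \ $I+N\subseteq I\subseteq N$, \ and $N\cap\tau^{-1}\Bs\subseteq J$.
\item[(b)] If $x\in\bd\Sf$ and \eqref{IB} holds near $x$, then $L\Sigma(N)\subseteq I$.
\item[(c)] If $Q\ne\emptyset$ and $N$ is contained in a line, then $N\cap\Bs\subseteq[0,\tau]Q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first equality follows from $f=\min\{f+\iota_{\Sf},f_+\}$, where all three functions vanish at $x$. Adding the defining inequalities on $\Sf$ gives $I+N\subseteq I$, and $f\le0$ on $\Sf$ gives $I\subseteq N$. The last inclusion follows from \eqref{dist} and \eqref{EB}.

(b) Combine \eqref{IB} with Lemma \ref{depth}.

(c) Let $n\in\Sigma(N)$ and $p\in Q$. Since $p\in N$, we have $p=\mu n$ for a real $\mu$. If $\mu\ge1/\tau$, then $n\in[0,\tau]Q$. Otherwise $n/\tau=p+(1/\tau-\mu)n\in I$. Also $n/\tau\in J$, so $n/\tau\in Q$.
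\end{proof}

The next theorem gives an $\epsilon$-free substitute for \eqref{fuzzy}. In reflexive spaces it describes all pairs of a nonzero normal cone and a subdifferential that an $L$-Lipschitz function with this error bound can have.

\begin{theorem}\label{complete}
\begin{itemize}
\item[(i)] If \eqref{EB} and \eqref{IB} hold near $x\in\bd\Sf$, then $N:=\hat N(\Sf,x)$ and $Q:=\fs f(x)$ satisfy $Q\subseteq N$ and
\begin{equation}\label{rel}
Q=\cl\bigl(\conv(Q\cup L\Sigma(N))+N\bigr)\ \cap\ \cl\conv\bigl(Q\cup(N\cap\tau^{-1}\Bs)\bigr).
\end{equation}
\item[(ii)] Conversely, let $L\tau\ge1$, let $N\ne\{0\}$ be a closed convex cone, and let $Q\subseteq N\cap L\Bs$ satisfy \eqref{rel}. Suppose that $\X$ is reflexive or that $N$ is finite-dimensional. Then some $L$-Lipschitz function $f$ satisfies \eqref{EB} globally and has $f(0)=0$, $\hat N(\Sf,0)=N$ and $\fs f(0)=Q$.
\end{itemize}
\end{theorem}

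\begin{proof}
(i) Both sets on the right of \eqref{rel} contain $Q$. By Lemma \ref{split}, they are contained in the closed convex sets $I$ and $J$ respectively, and $I\cap J=Q\subseteq N$.

(ii) Under either assumption, closed convex subsets of $N$ are weak$^*$ closed. Let $s_Q$ be the support function of $Q$, equal to $-\infty$ if $Q$ is empty. Put
\[
f:=\max\bigl\{s_Q,\ \min\{\sigma_N/\tau,\ L\sigma_N\}\bigr\}.
\]
This function is $L$-Lipschitz and positively homogeneous, and $\Sf=N^\circ$. By \eqref{cone}, it satisfies \eqref{EB} globally and $\hat N(\Sf,0)=N$. Clearly $Q\subseteq\fs f(0)$.

The functions $f+\iota_{\Sf}=\max\{s_Q,L\sigma_N\}+\iota_{N^\circ}$ and $f_+=\max\{s_Q,\sigma_N/\tau,0\}$ are the support functions of the two sets on the right of \eqref{rel}. A functional below $f$ is below both of them. It therefore belongs to both sets, and hence to $Q$.
\end{proof}

We now come to the least error. Call a pair $(n,m)$ of unit functionals \emph{$K$-admissible} if they lie in a common slice of the dual ball, in the sense that
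\[
\ip nz>1/K\quad\text{and}\quad\ip mz>1/K\qquad\text{for some unit vector }z\in\X .
\]
By separation in the weak$^*$ topology, this is equivalent to $[n,m]\cap K^{-1}\Bs=\emptyset$. Define
\[
\Delta_\X(K):=\sup\bigl\{\dd(n,[0,\infty)m):(n,m)\text{ is $K$-admissible}\bigr\},
\]
and $\Delta_\X(K):=0$ for $K\le1$. Always $0\le\Delta_\X\le1$.

\begin{theorem}\label{main}
Let $\X$ be any Banach space and put $K:=L\tau$.
\begin{itemize}
\item[(i)] Let \eqref{EB} and \eqref{IB} hold near $x\in\bd\Sf$, and let $\fs f(x)\ne\emptyset$. Then, with $\epsilon=\Delta_\X(K)$,
\begin{equation}\label{point}
\hat N(\Sf,x)\cap\Bs\subseteq[0,(1+\epsilon)\tau]\fs f(x)+\epsilon\Bs .
\end{equation}
\item[(ii)] Let $(n,m)$ be $K$-admissible, with $n\ne m$. There are $L$-Lipschitz functions $f_0,f_1$, depending only on $\ip ny$ and $\ip my$, that satisfy \eqref{EB} globally, have the solution set $S:=\{y:\ip ny\le0,\ \ip my\le0\}$, and have the following properties:
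\begin{itemize}
\item[(a)] $\fs f_0(0)=\fs f_1(0)$ consists of a single positive multiple of $m$;
\item[(b)] $f_1$ is subdifferentiable at every point of $\X$;
\item[(c)] $\fs f_0(u)\subseteq[0,\infty)m$ for every $u\in\bd S$.
\end{itemize}
\end{itemize}
Consequently, $\Delta_\X(L\tau)$ is the least $\epsilon\ge0$ for which \eqref{point} holds for all $L$-Lipschitz functions satisfying the assumptions of (i). It is not lowered by allowing arbitrary nonnegative multipliers and singular subgradients. Nor is it lowered if, in addition, one either restricts to everywhere subdifferentiable functions or admits subgradients from all points of $\bd\Sf$.
\end{theorem}

\begin{proof}
Replacing $f$ by $\tau f$, we may assume that $\tau=1$ and $L=K$.

\emph{The upper bound.} We use the notation of Lemma \ref{split}. By scaling, it suffices to treat $n\in\Sigma(N)$. If $K\le1$, then $n=Kn+(1-K)n\in I$ and $n\in J$, so $n\in Q$.

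Let $K>1$ and take $p\in Q$. If $\|p\|>K$, then $Kp/\|p\|$ lies in $I$ by Lemma \ref{split}(b), and in $[0,p]\subseteq J$. So we may assume that $\|p\|\le K$. The segment $[p,Kn]$ lies in $I\subseteq N$. By Lemma \ref{split}(a),
\begin{equation}\label{seg}
[p,Kn]\cap\Bs\subseteq Q .
\end{equation}

Suppose that $q\in[p,Kn]$ and $[q,Kn]\cap\Bs=\emptyset$. Separation gives a unit vector $z$ with $\ip qz>1$ and $K\ip nz>1$. Since $\|q\|\le K$, the pair $(n,q/\|q\|)$ is $K$-admissible. Hence $\|n-\lambda q\|\le\epsilon$ for some $\lambda\ge0$. As $\|q\|>1$, we have $\lambda\le1+\epsilon$.

If $[p,Kn]$ misses $\Bs$, apply this to $q=p$. Otherwise let $q_0$ be the point of $[p,Kn]\cap\Bs$ nearest to $Kn$. Then $q_0\ne Kn$, and $q_0\in Q$ by \eqref{seg}. Apply the preceding paragraph to $q\in(q_0,Kn]$ and let $q\to q_0$. This gives $\lambda\in[0,1+\epsilon]$ with $\|n-\lambda q_0\|\le\epsilon$, and proves (i).

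\emph{The construction.} Let $z$ be a unit vector with $c:=\min\{\ip nz,\ip mz\}>1/K$. Then $n\ne-m$, so $n$ and $m$ are linearly independent. Choose $M\in(1/c,K)$ and a positive multiple $p$ of $m$ with
\[
1<\ip pz<Mc .
\]
Then $\|p\|<M$. Let $N$ be the convex cone generated by $n$ and $m$, and put $\sigma:=\sigma_N$, so that $S=N^\circ$. If $an+bm$ is a unit functional with $a,b\ge0$, then $a+b\ge1$. Therefore
\begin{equation}\label{sz}
\sigma(-z)\le-c,\qquad 0<\sigma(z)\le1 .
\end{equation}
For $\eta\ge0$ with $M+\eta M^3\le K$, define
\[
G(s,t):=\min_{1\le\lambda\le M}\bigl\{\lambda s+\eta t(M-\lambda)^2\bigr\}\quad(t\ge0),\qquad
f(y):=\max\bigl\{\ip py,\ G(\sigma(y),\ip py_-)\bigr\}.
\]
Let $f_0$ be this function for $\eta=0$, and let $f_1$ be this function for some admissible $\eta>0$.

The function $f$ is positively homogeneous. It is $K$-Lipschitz, because for each $\lambda$ the expression being minimized is $(M+\eta M^3)$-Lipschitz in $y$. We have $G(s,t)=Ms$ for $s\le0$, and $G(s,t)\ge s=G(s,0)$ for $s\ge0$. So $f\le0$ on $S$, and $f\ge\sigma=\dd(\cdot,S)$ off $S$. This gives the solution set and the global error bound.

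(a) By \eqref{sz} and the choice of $p$, we have $\ip pz>\sigma(z)$ and $\ip p{-z}>M\sigma(-z)$. Hence $f=\ip p\cdot$ near $z$ and near $-z$. If $q\in\fs f(0)$, then $q-p$ is nonpositive near both points. It thus vanishes at $z$ and has a local maximum there, so $q=p$. Conversely, $\ip p\cdot\le f$.

(b) Let $\eta>0$ and $y\in\X$. If $f(y)=\ip py$, then $p\in\fs f(y)$. Otherwise choose $q\in\Sigma(N)$ with $\ip qy=\sigma(y)$, and consider two cases.

If $\ip py\ge0$, then $\sigma(y)\ge0$ and $f(y)=\sigma(y)>0$. Near $y$ we have $f\ge\sigma\ge\ip q\cdot$, so $q\in\fs f(y)$.

Let $\ip py<0$. For $t>0$ the minimizing $\lambda$ in $G(s,t)$ is unique, so $G$ is $C^1$ on $\R\times(0,\infty)$. It is also increasing in $s$. Thus $G(\ip q\cdot,-\ip p\cdot)$ is a $C^1$ minorant of $f$ near $y$ that equals $f$ at $y$. Its derivative is a subgradient.

(c) Let $\eta=0$ and $u\in\bd S$. If $\ip nu=\ip mu=0$, then $f$ is invariant under translation by $u$, and (a) applies. If $\ip mu=0>\ip nu$, then $\fs f(u)\subseteq\hat N(S,u)=[0,\infty)m$.

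Finally, let $\ip nu=0>\ip mu$. A unit functional $q=an+bm\in N$ has $|a-1|\le b$. Hence
\[
\ip{q-n}y\le b\bigl(|\ip ny|+\ip my\bigr)\le0
\]
on a neighbourhood of $u$ that does not depend on $q$. So, near $u$, we have $\sigma=\ip n\cdot$ and $f=\min\{\ip n\cdot,M\ip n\cdot\}$. This concave kink has no Fr\'echet subgradient.

\emph{The lower bound.} If $0\le\epsilon<\Delta_\X(K)$, choose a $K$-admissible pair with $\dd(n,[0,\infty)m)>\epsilon$. Then $n\in\hat N(S,0)$, and all singular subdifferentials of $f_0$ and $f_1$ are $\{0\}$. The last assertions follow from (a)--(c).
\end{proof}

To evaluate the modulus, put
\[
H(K):=\sin\min\Bigl\{2\arccos\frac1K,\ \frac\pi2\Bigr\}=
\begin{cases}2\sqrt{K^2-1}/K^2,&1\le K\le\sqrt2,\\ 1,&K\ge\sqrt2.\end{cases}
\]

\begin{corollary}\label{values}
Let $\dim\X\ge2$.
\begin{itemize}
\item[(i)] For $K>1$ one has $\Delta_\X(K)\ge H(K)/\sqrt2>0$. If $\X$ is infinite-dimensional, then $\Delta_\X(K)\ge H(K)$.
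\item[(ii)] If $\X$ is a Hilbert space, then $\Delta_\X=H$ on $[1,\infty)$.
\item[(iii)] $\lim_{K\downarrow1}\Delta_\X(K)=0$ if and only if $\X$ is uniformly smooth.
\item[(iv)] If $\X$ is not superreflexive, then $\Delta_\X(K)=1$ for all $K>1$. There is an equivalent norm with $\Delta_\X(K)<1$ for some $K>1$ if and only if $\X$ is superreflexive.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Take a plane $F\subseteq\X^*$ and a Euclidean norm on it as in Lemma \ref{geo}(i). After rescaling $|\cdot|$, we may assume that $\|e\|=|e|=1$ for some $e\in F$. Let $\zeta$ be a linear form on $F$ of $\|\cdot\|$-norm one with $\zeta(e)=1$. Since $\zeta\le|\cdot|$, it is the inner product with $e$.

Let $e,e'$ be an orthonormal basis, and let $0<\alpha<\arccos(1/K)$. Put
\[
q_\pm:=(\cos\alpha)e\pm(\sin\alpha)e',\qquad n:=q_+/\|q_+\|,\qquad m:=q_-/\|q_-\|.
\]
As $\|q_\pm\|\le1$, we have $\|\cdot\|\ge\zeta\ge\cos\alpha>1/K$ on $[n,m]$. So $(n,m)$ is $K$-admissible. Moreover,
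\[
\dd(n,[0,\infty)m)\ge\dd(q_+,[0,\infty)q_-)\ge D^{-1}\sin\min\{2\alpha,\pi/2\}.
\]
Hence $\Delta_\X(K)\ge H(K)/D$, and Lemma \ref{geo}(i) gives both bounds.

(ii) The lower bound is the case $D=1$. For the upper bound, the members of an admissible pair each make an angle less than $\arccos(1/K)$ with $z$. The angle between them is therefore less than $2\arccos(1/K)$.

(iii) For unit $n,m$ and $\lambda\ge0$ we have $|\lambda-1|\le\|n-\lambda m\|$. Hence
\begin{equation}\label{half}
\tfrac12\|n-m\|\le\dd(n,[0,\infty)m)\le\|n-m\|.
\end{equation}
A $K$-admissible pair satisfies $\|n+m\|>2/K$. Conversely, a pair with $\|n+m\|>1+1/K$ is $K$-admissible, since any unit $z$ with $\ip{n+m}z>1+1/K$ will do. Thus the limit is $0$ exactly when $\X^*$ is uniformly convex. Now apply Lemma \ref{geo}(ii).

(iv) If $\X$ is not superreflexive, Lemma \ref{geo}(iii) gives $K$-admissible pairs with $\|n-m\|$ arbitrarily close to $2$, and \eqref{half} applies. This argument works for every equivalent norm. If $\X$ is superreflexive, use (iii) and Lemma \ref{geo}(iii).
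\end{proof}

\begin{remark}
With $\epsilon=1$, inclusion \eqref{point} is trivially true. In a nonreflexive Asplund space such as $c_0$, the least error therefore jumps from $0$ at $L\tau=1$ to this trivial value for every $L\tau>1$.

The result can also be read as an optimality condition. Suppose that a Fr\'echet differentiable function $\phi$ has a local minimum over $\Sf$ at a point $x$ as in Theorem \ref{main}(i). Then $-\nabla\phi(x)\in\hat N(\Sf,x)$, so there are $\lambda\ge0$ and $q\in\fs f(x)$ with
\[
\|\nabla\phi(x)+\lambda q\|\le\Delta_\X(L\tau)\|\nabla\phi(x)\|.
\]
The linear objective $\phi=-\ip n\cdot$ in Theorem \ref{main}(ii) shows that the factor is optimal.
\end{remark}

\begin{remark}
One cannot instead keep $u,v$ free in \eqref{fuzzy} and delete the term $\epsilon\Bs$. Take $f_1$ on $\R^2$, put $w(t):=3+\arctan t$, and let $F(y,t):=w(t)f_1(y)$ on $\R^3$. Then $F$ is locally Lipschitz and has a global error bound. It is subdifferentiable everywhere, with
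\[
\fs F(y,t)=w(t)\fs f_1(y)\times\{w'(t)f_1(y)\}.
\]
Suppose that the normal $(n+m,0)$ to $S\times\R$ at the origin is a nonnegative multiple of a subgradient at some $(y,t)$. Then $f_1(y)=0$, so $n+m\in\hat N(S,y)$, which forces $y=0$. This contradicts Theorem \ref{main}(ii)(a).
\end{remark}

It is natural to ask whether one function can have both properties (b) and (c) of Theorem \ref{main}. The next result shows that this is impossible in Euclidean space when $K<\sqrt2$ and the pair is nearly extremal. For convex solution sets, combining the two concessions halves the angle.

\begin{theorem}\label{bdry}
Let $\X=\R^d$ be Euclidean, $d\ge2$, and let $K:=L\tau>1$. Suppose that $\Sf$ is convex, that \eqref{EB} and \eqref{IB} hold near $x\in\bd\Sf$, and that $f$ is subdifferentiable at every point of $\bd\Sf$ near $x$. Then, for every $r>0$ and every $\epsilon>\sqrt{1-K^{-2}}$,
\[
\hat N(\Sf,x)\cap\Bs\subseteq\bigcup\bigl\{[0,\tau]\fs f(u):u\in\bd\Sf\cap\B(x,r)\bigr\}+\epsilon\Bs .
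\]
For $0\le\epsilon<\sqrt{1-K^{-2}}$ this fails for some $L$-Lipschitz, everywhere subdifferentiable function satisfying these assumptions, even with $r=\infty$ and arbitrary nonnegative multipliers.
\end{theorem}

\begin{proof}
Let $\tau=1$, use the notation of Lemma \ref{split}, and take $n\in\Sigma(N)$. Note that a unit vector $q$ with $\ip qn\ge1/K$ satisfies $\dd(n,[0,1]q)\le\sqrt{1-K^{-2}}$.

Suppose first that $I$ meets $\Bs$ at a point $p$. The segment $[p,Kn]\subseteq I$ leaves the ball at a unit vector $q$ with $\ip q{Kn-q}\ge0$. Then $\ip qn\ge1/K$, and $q\in Q$ by Lemma \ref{split}(a). So we can take $u=x$.

Now suppose that $I\cap\Bs=\emptyset$. By separation and Lemma \ref{split}(b), there is a unit vector $z$ with $\ip qz\ge1/K$ for all $q\in\Sigma(N)$. So $N$ contains no line, and $\Sf$ has an interior point. The subdifferential of a finite convex function on $\R^d$ is the convex hull of the limits of its gradients \cite[Theorem 25.6]{Roc}. Apply this to the gauge of $\Sf$ about an interior point. We obtain a finite sum $n=\sum_i\lambda_iq_i$ with $\lambda_i\ge0$, where each $q_i\in\Sigma(N)$ is a limit of unit normals at boundary points $u\to x$ whose normal cones are rays.

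Pairing with $z$ gives $\sum_i\lambda_i\le K$. Pairing with $n$ then gives $\ip{q_i}n\ge1/K$ for some $i$. By Lemma \ref{split}(c), the unit normals that approximate $q_i$ belong to $[0,1]\fs f(u)$. This proves the inclusion.

For sharpness, choose $\alpha\in(0,\arccos(1/K))$ with $\sin\alpha>\epsilon$. Take coplanar unit vectors $n,z,m$, with $n$ and $m$ at angle $\alpha$ on opposite sides of $z$. Consider $f_1$ from Theorem \ref{main}(ii). On the two open faces of $S$ its subgradients are normals to those faces. On the edge they are multiples of $m$. So all its subgradients at boundary points lie on the rays through $n$ and $m$. The unit normal $z$ is at distance $\sin\alpha$ from both rays.
\end{proof}

Finally, we determine how large the set of points where \eqref{exact} fails can be.

\begin{theorem}\label{size}
\begin{itemize}
\item[(i)] Let $\X$ be separable, and let \eqref{EB} hold on an open set $U$. The points $x\in\Sf\cap U$ at which $f$ is subdifferentiable and \eqref{exact} fails can be covered by countably many Lipschitz surfaces of codimension two.
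\item[(ii)] On every Banach space of dimension at least two there is a Lipschitz, everywhere subdifferentiable function $f$, with a convex solution set and a global error bound, for which \eqref{exact} fails, for every $\tau$, on a dense subset of $\bd\Sf$. This subset is a countable union of closed affine subspaces of codimension two.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We saw before Theorem \ref{feas} that \eqref{exact} holds where $f(x)<0$. If it fails at a point of subdifferentiability with $f(x)=0$, then Lemma \ref{split}(c) gives two independent normals there. Now apply Lemma \ref{cover}.

(ii) It suffices to treat the Euclidean plane. Indeed, a bounded linear surjection $T:\X\to\R^2$ is open. Composition with $T$ preserves the existence of a global error bound, and it transforms subdifferentials and normal cones by the injective map $T^*$.

Let $C\subseteq\R^2$ be a compact convex set with nonempty interior whose corners $a_1,a_2,\dots$ are dense in its boundary. For example, take the region between the graphs of $\pm g$, where $g$ is concave and positive on $[0,1]$ and its derivative jumps at every rational in $(0,1)$. Let
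\[
\sigma(y):=\max_{\|q\|=1}\Bigl(\ip qy-\max_{a\in C}\ip qa\Bigr)
\]
be the signed distance to $C$. It is convex and $1$-Lipschitz. Off $C$ it equals $\dd(\cdot,C)$ and is $C^1$. At $b\in\bd C$, the directional derivative $\sigma'(b;h)$ is the maximum of $\ip qh$ over the unit normals $q$ at $b$. At $a_k$ these normals form an arc of length less than $\pi$, with endpoints $n_k\ne m_k$.

Choose a smooth function $\chi_k$ from the unit circle to $[0,1]$ with $\chi_k(n_k)=1$, whose support lies in $\{h:\ip{n_k}h>\ip{m_k}h_+\}$. Put
\[
w_k(y):=\chi_k\Bigl(\frac{y-a_k}{\|y-a_k\|}\Bigr)\quad(y\ne a_k),\qquad w_k(a_k):=0 .
\]
Then $w_k$ vanishes near each point of $C\setminus\{a_k\}$, and $\|\nabla w_k(y)\|\le c_k/\|y-a_k\|$ for a constant $c_k$. Since $|\sigma(y)|\le\|y-a_k\|$, the product $w_k\sigma$ is $(1+c_k)$-Lipschitz. Choose $\eta_k>0$ so small that
\[
\sum_k\eta_k(1+c_k)\le\tfrac12,\qquad(1-\eta_k)\ip{n_k}h\ge\ip{m_k}h\quad\text{on the support of }\chi_k .
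\]
Define $f:=(1-\sum_k\eta_kw_k)\sigma$. This function is Lipschitz and equals $\sigma$ on $C$. Off $C$ it is $C^1$ and at least $\sigma/2$. Hence $\Sf=C$, a global error bound holds, and $f$ is subdifferentiable off $\bd C$.

At $b\in\bd C$, the terms with $a_k\ne b$ contribute $o(\|y-b\|)$, by dominated convergence. So $\fs f(b)=\fs\sigma(b)\ne\emptyset$ if $b$ is not a corner. At a corner,
\[
\fs f(a_k)=\fs\bigl((1-\eta_kw_k)\sigma\bigr)(a_k).
\]
This set contains $m_k$. Indeed, $\sigma(y)\ge\max\{\ip{n_k}{y-a_k},\ip{m_k}{y-a_k}\}$, so the choice of $\eta_k$ gives $(1-\eta_kw_k(y))\sigma(y)\ge\ip{m_k}{y-a_k}$ for all $y$.

Suppose that $\lambda n_k\in\fs f(a_k)$ for some $\lambda>0$. Testing in the direction $n_k$ gives $\lambda\le1-\eta_k$. Next let $h$ be a unit vector at an angle slightly larger than $\pi/2$ from $n_k$, on the side away from the arc. As the arc is shorter than $\pi$, we have $\sigma'(a_k;h)=\ip{n_k}h<0$. Also $\chi_k(h)=0$. Testing in the direction $h$ gives $\lambda\ge1$, a contradiction. Thus the unit normal $n_k$ is not in $[0,\infty)\fs f(a_k)$, and \eqref{exact} fails at every $a_k$.
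\end{proof}

\section{Conclusions}

The inclusion of Wei, Th\'era and Yao can be improved so that it uses only feasible points, but $\epsilon$ cannot be set to $0$. At points of subdifferentiability of $L$-Lipschitz functions with error bound constant $\tau$, the least pointwise error is $\Delta_\X(L\tau)$. It is positive whenever $\dim\X\ge2$ and $L\tau>1$, and among infinite-dimensional spaces it is smallest in Hilbert space. In separable spaces, the points of subdifferentiability where an error is needed lie on countably many Lipschitz surfaces of codimension two.

Two questions are not settled here: whether $\Delta_\X\ge H$ also holds for every finite-dimensional space of dimension at least two, and whether the constant in Theorem \ref{bdry} remains valid for nonconvex solution sets.

\end{document}
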